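# AN $n^{-2}$ LIMIT LAW FOR THE HYBRID PROJECTION FORWARD-BACKWARD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the typical speed of the hybrid projection form of Tseng's splitting algorithm, without inertia, for a class of smooth monotone inclusions in the plane. If one iterate has a density near the solution, then $n^2$ times the error converges in distribution to an explicit non-degenerate law. Almost surely the error has no order of convergence: its exponent accumulates at every point of $[-2,-1]$. The cause is a chaotic Boole map hidden in the projection step. The result applies to both test problems of Tan, Zhou and Qin.

**MSC:** 47H05, 65K10, 37A50, 60G18.

## 1. Introduction

Let $H$ be a real Hilbert space, let $F:H\to H$ be monotone and $L$-Lipschitz, and let $G:H\to2^H$ be maximal monotone. We consider the inclusion
$$0\in Fp+Gp. \tag{P}$$
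Tseng [14] solved (P) by iterating the map $x\mapsto z(x)$ below, which converges weakly when $\gamma L<1$.

> **Tseng (2000): Forward-Backward-Forward Step.**
> $$y(x)=(I+\gamma G)^{-1}(x-\gamma Fx),\qquad z(x)=y(x)-\gamma\big(Fy(x)-Fx\big).$$

Strong convergence can be forced by projecting the starting point onto two half-spaces at every step. This device is due to Haugazeau [6], and is known as the hybrid projection method after Nakajo and Takahashi [10]; see [4] for its history. Tan, Zhou and Qin [13] combined it with Tseng's step, inertial parameters $\alpha_n\in[0,1)$ and adaptive stepsizes $\gamma_n$.

> **Tan, Zhou and Qin (2020): Hybrid Projection Algorithm.** Let $\mu\in(0,1)$, $w_n=x_n+\alpha_n(x_n-x_{n-1})$, and let $y_n=y(w_n)$, $z_n=z(w_n)$ be computed with stepsize $\gamma_n$. Set
> $$\begin{aligned}\gamma_{n+1}&=\min\{\gamma_n,\ \mu\|w_n-y_n\|/\|Fw_n-Fy_n\|\},\\ C_n&=\{u:\|z_n-u\|^2\le\|w_n-u\|^2-(1-\mu^2\gamma_n^2/\gamma_{n+1}^2)\|w_n-y_n\|^2\},\\ Q_n&=\{u:\langle u-x_n,x_0-x_n\rangle\le0\},\qquad x_{n+1}=\mathcal P_{C_n\cap Q_n}x_0.\end{aligned}$$

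In both test problems of [13], Tseng's step is a contracting homothety near the solution. Nevertheless, in [13, Table 1] the hybrid algorithm stalls far above machine precision. This suggests a question: *what does a typical orbit of the hybrid algorithm do on such an easy problem?* We answer it for $\alpha_n=0$.

The closest earlier work concerns the worst case. Under linear regularity, Pang [11] proved that Haugazeau's algorithm has error $O(n^{-1/2})$, and that the gap
$$\delta(x_n)=\|x_0-p\|^2-\|x_0-x_n\|^2$$
is $O(1/n)$. He gave an example with two half-spaces whose gap has exact order $1/n$, and suggested that this rate is typical.

For smooth planar problems satisfying one explicit inequality, the typical behaviour is different. Theorem 3.1 shows that, for almost every state near $p$,
$$\delta(x_n)=n^{-2+o(1)},\qquad \liminf_n\frac{\log\|x_n-p\|}{\log n}=-2,\qquad\limsup_n\frac{\log\|x_n-p\|}{\log n}=-1 .$$
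It also identifies the limit law of $n^2(x_n-p)$. The direction of the error follows an expanding circle map, and significant progress occurs only on rare visits to one direction.

Studying an algorithm through its renormalised dynamics is the theme of Pronzato, Wynn and Zhigljavsky [12]. Chaos occurs in affine scaling methods [3], and heavy-tailed limits occur in gradient descent with added chaotic perturbations [9]. From ergodic theory we borrow the variation estimate of Lasota and Yorke [8] and the use of densities on curves, as in Dolgopyat [5]. The limit is identified by a theorem of Bertoin and Caballero [2].

Section 2 collects the tools. Section 3 proves the limit law. Section 4 treats the test problems of [13], and Section 5 concludes.

## 2. Preliminaries

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

If $\gamma_0L\le\mu$, the stepsize is a constant $\gamma$. Put
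$$\nu(x)=x-z(x),\qquad c(x)=\tfrac12\|\nu(x)\|^2+\tfrac12(1-\mu^2)\|x-y(x)\|^2. \tag{2.1}$$
For $\alpha_n=0$, expanding the squares gives $C_n=\{u:\langle u-x_n,\nu(x_n)\rangle\le-c(x_n)\}$.

**Lemma 2.1** ([13, Lemma 3.1]). *If $\gamma L\le\mu$ and $p$ solves (P), then $c(x)\le\langle x-p,\nu(x)\rangle$ for all $x$.*

The next facts about generalised Boole maps are classical; see [1].

**Lemma 2.2.** *Let $0<\kappa<1$, $\operatorname{Im}\omega>0$ and $B(\sigma)=\sigma-\kappa(\sigma-\omega)(\sigma-\bar\omega)/\sigma$. The substitution*
$$\sigma=\operatorname{Re}\omega+\operatorname{Im}\omega\,\tan\theta \tag{2.2}$$
*conjugates $B$ to a smooth map $g$ of $\mathbb R/\pi\mathbb Z$ that fixes $\pi/2$ and satisfies $g'\ge\Lambda>1$. For every integer $k\ne0$, the functions $e^{2ikg^j}$ tend weakly to $0$ in $L^2$ as $j\to\infty$.*

*Proof.* The map $B$ sends the upper half-plane two-to-one onto itself and fixes $\omega$. In the variable $e^{2i\theta}$ it is therefore a Blaschke product of degree two fixing $0$. So $g'$ is one plus a Poisson kernel. By Schwarz's lemma the iterates tend to $0$ locally uniformly in the disc, which gives the weak convergence. ∎

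Let $Y$ be a driftless subordinator whose Lévy measure $\mathfrak n$ is nonzero, has no atoms and has bounded support. Let $\Phi$ be its Laplace exponent. Lamperti's process [7] started at $x>0$ is $X_t=x\exp Y_{T(t/x)}$, where $T$ is the inverse of $s\mapsto\int_0^se^{Y}$. It is a Markov process. We denote its semigroup by $\Pi_t$, and its generator is
$$\mathcal G\varphi(x)=\frac1x\int\big(\varphi(xe^a)-\varphi(x)\big)\,\mathfrak n(da).$$

**Lemma 2.3** ([2]). *As $x\downarrow0$, $X_1$ converges in law to $1/W$, where $W$ is the positive random variable determined by*
$$\mathbb EW^k=\frac{(k-1)!}{\Phi'(0)\,\Phi(1)\cdots\Phi(k-1)},\qquad k\ge1. \tag{2.3}$$

The operator $\mathcal G$ preserves $C_c^\infty(0,\infty)$. For $\varphi$ in this space, Dynkin's formula and scaling give
$$\partial_t\Pi_t\varphi=\Pi_t\mathcal G\varphi=\mathcal G\Pi_t\varphi,\qquad x\partial_x\Pi_t\varphi=\Pi_t(x\varphi')-t\,\Pi_t\mathcal G\varphi. \tag{2.4}$$
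Hence every derivative of $\Pi_t\varphi$ in $(t,\log x)$ is bounded for $0\le t\le1$.

## 3. Main Results

Let $H=\mathbb R^2$ and fix $x_0\ne p$. We allow any pair $(\nu,c)$ satisfying the following conditions.

**(A1)** $\nu$ and $c$ are continuous, $\nu(p)=0$, and $0<c(x)\le\langle x-p,\nu(x)\rangle$ for $x\ne p$.

**(A2)** $\nu$ and $c$ are $C^\infty$ near $p$, and the quadratic Taylor term $q$ of $c$ at $p$ is positive definite.

Put $A=D\nu(p)$, so that $\langle Ax,x\rangle\ge q(x)$. Let $e_1,e_2$ be orthonormal, with $e_2=(x_0-p)/\|x_0-p\|$. Let $v$ be the point of the line $e_2+\mathbb Re_1$ for which $Av\perp e_1$. Set
$$a_1=\langle Ae_1,e_1\rangle,\quad a_2=\langle Av,v\rangle,\quad\kappa_1=\frac{q(e_1)}{a_1},\quad\kappa_2=\frac{q(v)}{a_2},\quad\lambda_i=1-\kappa_i\in[0,1).$$

**(A3)** $\lambda_1>0$ and $\lambda_1\kappa_2<(1+\lambda_1)\lambda_2$.

**Remark 3.1.** If $\lambda_1>0$, then (A3) holds whenever $\lambda_2\ge1/3$ or $\lambda_2=\lambda_1$. All three conditions hold, for every $x_0\neq p$, in the following cases.

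1. The pair is (2.1), $F$ and $G$ are single-valued and smooth near $p$, $DF(p)+DG(p)$ has positive definite symmetric part, and $\gamma$ is small. Indeed, $A$ and $I-Dy(p)$ both equal $\gamma(DF(p)+DG(p))+O(\gamma^2)$, so $q$ is positive definite and $\kappa_i=O(\gamma)$.
2. The pair is $\nu=I-T$, $c=\|\nu\|^2/2$, where $T$ is firmly nonexpansive and smooth near its fixed point $p$, and $I-DT(p)$ is invertible. This gives the method of [10], and $\kappa_i\le1/2$.
3. The pair is isotropic: $\nu(x)=a(x-p)$ and $c(x)=\kappa a\|x-p\|^2$, with $a>0$ and $0<\kappa<1$.

To describe the limit, define
$$f(\xi)=\begin{cases}\lambda_2+\dfrac{\lambda_1\xi^2}{1+\lambda_1},&\xi^2\le\kappa_2,\\[2mm]1-\dfrac{\kappa_2^2}{(1+\lambda_1)\xi^2},&\xi^2\ge\kappa_2,\end{cases}\qquad r=\frac{\sqrt{\det q}}{\pi a_1\kappa_2},\qquad\Phi(k)=r\int_{\mathbb R}\big(1-f(\xi)^{k/2}\big)d\xi .$$
This $\Phi$ is the Laplace exponent obtained when $\mathfrak n$ is the image of $r\,d\xi$ under $-\frac12\log f$. Let $W$ be given by (2.3). It is not constant, since $\Phi(1)<\Phi'(0)$. Let $Z$ be an independent random point of the line $e_2+\mathbb Re_1$, with the Cauchy density $\sqrt{\det q}/(\pi q(\cdot))$.

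### 3.1. The Hybrid Projection Step

Let $D$ be the closed disc with diameter $[p,x_0]$. It consists of the states $x_n$ for which $p\in Q_n$.

> **Algorithm 3.1: Hybrid Projection Algorithm from a General State.** Given $x_1\in D$, set $x_{n+1}=x_n^+$, where $x^+$ is the projection of $x_0$ onto
> $$\{u:\langle u-x,\nu(x)\rangle\le-c(x)\}\cap\{u:\langle u-x,x_0-x\rangle\le0\}.$$

The standard initialisation is $x_1=x_0^+$. Rescaling leaves $A$ and $q$ unchanged, so we may take $p=0$ and $x_0=(0,1)$. Write $x=(s,t)$. On $D$ we have $\|x\|^2\le t\le\delta(x)\le2t$.

Both half-planes contain $p$, so $x^+\in D$. Moreover,
$$\delta(x)-\delta(x^+)\ge\|x^+-x\|^2\ge c(x)^2/\|\nu(x)\|^2\gtrsim\delta(x)^2 .$$
As in [11], it follows that $\delta(x_n)$ is nonincreasing and
$$\delta(x_n)\lesssim1/n\quad\text{uniformly in }x_1\in D. \tag{3.1}$$

For $x\in D\setminus\{p,x_0\}$ put $\ell_1=\langle\nu,(1-t,s)\rangle$ and $\ell_2=\langle\nu,(-s,1-t)\rangle$. The point $x^+$ lies on the boundary line of the first half-plane. It is the foot of the perpendicular from $x_0$ if this foot lies in the second half-plane, and it is the intersection of the two boundary lines otherwise. This gives two types of step:
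$$\begin{aligned}&\text{(I)}&x^+&=x-\frac c{\ell_1}(1-t,s)&&\text{if }\ell_1^2>c\ell_2,\\&\text{(II)}&x^+&=x+\frac{(\ell_1^2-c\ell_2)(-s,1-t)-(\ell_2+c)\ell_1(1-t,s)}{\ell_1^2+\ell_2^2}&&\text{if }\ell_1^2\le c\ell_2.\end{aligned}$$

Near $0$ we use the coordinates
$$S=\ell_1/a_1,\qquad\tau=t-\frac{s^2}{1+\lambda_1},\qquad\text{so that}\qquad x=Se_1+\tau v+O(\|x\|^2). \tag{3.2}$$
On $D$ we have $\tau\asymp\delta$ and $S^2\lesssim\tau$. Put
$$\sigma=\frac S\tau,\qquad\varepsilon=\sqrt\tau,\qquad u=\log\tau,\qquad\xi=\frac{a_1\sigma}{a_2\varepsilon},\qquad d=\frac{|\sigma|}{1+\sigma^2}.$$
Write $q_0(\sigma)=q(v+\sigma e_1)/a_1=\kappa_1|\sigma-\omega|^2$ with $\operatorname{Im}\omega>0$, and let $B(\sigma)=\sigma-q_0(\sigma)/\sigma$. Define $\theta\in(-\pi/2,\pi/2)$ and $g$ by Lemma 2.2. A superscript $+$ denotes the value at $x^+$, and a subscript $n$ the value at $x_n$.

We work in the invariant set $D_0=\{x\in D:0<\delta(x)\le\delta_0\}$. The *window* is the set $|\xi|\le M$. Outside it, $\varepsilon\lesssim d\lesssim\cos\theta$. Constants will be chosen in the order $\beta,M,K,\eta,\delta_0$.

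We write $E=O_*(h)$ if $|(\sigma\partial_\sigma)^i(\tau\partial_\tau)^jE|\lesssim h$ for $i+j\le2$. The letter $R$ denotes a smooth function of bounded arguments, which may change at each occurrence.

**Lemma 3.1.** *Let $M$ be large and $\delta_0$ small.*

*(a) Outside the window the step has type (I). With $\chi=\tau|\sigma|+\tau/\sigma^2$, and with constants independent of $M$,*
$$\tau^+/\tau=f(\xi)+O_*(\tau/d),\qquad S^+/\tau=B(\sigma)+O_*(\tau/d^2), \tag{3.3}$$
$$u^+=u+O_*(\chi),\qquad\theta^+=g(\theta)+O_*(\tau+\tau/|\sigma|). \tag{3.4}$$

*(b) In the window, type (II) occurs exactly when $\xi^2\le\kappa_2+\varepsilon R(\xi,\varepsilon)$. For either type,*
$$\tau^+/\tau=f(\xi)+\varepsilon R(\xi,\varepsilon),\qquad S^+/\varepsilon=-j(\xi)+\varepsilon R(\xi,\varepsilon). \tag{3.5}$$
*For type (II), $j(\xi)=\xi$ and $f$ is given by its first formula. For type (I), $j(\xi)=\kappa_2/\xi$ and $f$ is given by its second formula. In both cases $|(j/f)'|\gtrsim1$.*

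*Proof.* (a) We have $\ell_1^2=a_1^2\tau^2\sigma^2$ and $|c\ell_2|\lesssim\tau^3(1+|\sigma|)^3$, so the step has type (I).

A smooth function vanishing to order $m$ at $0$ has the form $\tau^mR(\sigma,\tau)$ for $|\sigma|\le1$, and $S^mR(1/\sigma,S)$ for $|\sigma|\ge1$. Put $\varrho=\tau/d\lesssim\varepsilon$. Then $x=O_*(\varrho)$ and
$$k:=\frac c{\ell_1}=\frac{\tau q_0(\sigma)}{\sigma}\big(1+O_*(\varrho)\big)=O_*(\varrho),\qquad S^+=S-k\big(1+O_*(\varrho)\big).$$
This proves the second formula in (3.3). Next,
$$\tau^+-\tau=-ks+\frac{2sk(1-t)-k^2(1-t)^2}{1+\lambda_1},\qquad t=O_*(\tau).$$
For $|\sigma|\ge1$, substitute $s=S+O_*(\tau)$ and $k=\kappa_1S+O_*(\tau)$. The terms in $S^2$ cancel because $2-\kappa_1=1+\lambda_1$, which leaves $O_*(\tau\varrho)$. In this range also $f(\xi)-1=O_*(\varrho)$.

For $|\sigma|\le1$, substitute $s=O_*(\tau)$ and $k=\kappa_2\varepsilon/\xi+O_*(\tau)$. The result is $\tau(f(\xi)-1)+O_*(\tau\varrho)$. This proves (3.3), and hence the formula for $u^+$.

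Finally, the vectors $d\cdot(1,B(\sigma))$ and $d\cdot(\tau^+/\tau,S^+/\tau)$ are $O_*(1)$, have length $\asymp1$, and differ by $O(\varepsilon)$. Their determinant is $O_*(\tau+d\chi)=O_*(\tau+\tau/|\sigma|)$. After a fixed linear change of variables their polar angles are $g(\theta)$ and $\theta^+$. This proves (3.4).

(b) In the window, $x=\varepsilon^2(v+\varepsilon R)$ and
$$\ell_1=a_2\varepsilon^3\xi,\qquad\ell_2=a_2\varepsilon^2(1+\varepsilon R),\qquad c=\kappa_2a_2\varepsilon^4(1+\varepsilon R).$$
This gives the criterion for type (II). Substituting into the step formulas, we get $s^+=\varepsilon(-j(\xi)+\varepsilon R)$ for both types. We also get $t^+=\varepsilon^2(1+\varepsilon R)$ for type (I), and $t^+=\varepsilon^2(\lambda_2+\xi^2+\varepsilon R)$ for type (II). These identities give (3.5).

For type (I), $f/j$ has positive derivative. For type (II), $(j/f)'$ has the sign of $\lambda_2-\lambda_1\xi^2/(1+\lambda_1)$, which is positive on a neighbourhood of $\{\xi^2\le\kappa_2\}$ by (A3). ∎

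The two formulas for $f$ agree at $\xi^2=\kappa_2$. Therefore, throughout $D_0$,
$$\tau^+\asymp\tau,\qquad|\log f(\xi)|\lesssim\frac1{1+\xi^2},\qquad|u^+-u-\log f(\xi)|\lesssim\frac{\tau}{\varepsilon+d}\le\min\{\varepsilon,\ \varepsilon^{3/2}d^{-1/2}\}. \tag{3.6}$$

Outside the window, (3.4) gives $\cos\theta^+\lesssim d$. Hence $\cos\theta^+\le C_0\cos\theta$ there, with $C_0\ge1$ independent of $M$. Fix $\beta\in(0,1)$ and $\vartheta$ such that $C_0^\beta/\Lambda<\vartheta<1$.

A smooth graph $u=u(\theta)$ over an interval, contained in $D_0$, is called *admissible* if
$$\varepsilon|\dot u|\le K\zeta\quad\text{and}\quad\varepsilon^2|\ddot u|\le K\zeta,\qquad\text{where }\zeta=(\varepsilon/\cos\theta)^\beta\lesssim1 .$$
Dots always denote derivatives with respect to $\theta$ along the curve.

**Lemma 3.2.** *For suitable $M,K$ and small $\delta_0$, the type of the step changes at most twice along an admissible curve. Each resulting piece is mapped diffeomorphically onto an admissible curve.*

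*Proof.* Here $o(1)$ tends to zero with $\varepsilon$, for fixed $M$ and $K$. We must bound
$$\frac{du^+}{d\theta^+}=\frac{\dot u^+}{\dot\theta^+},\qquad\frac{d^2u^+}{d(\theta^+)^2}=\frac{\ddot u^+}{(\dot\theta^+)^2}-\frac{\dot u^+\ddot\theta^+}{(\dot\theta^+)^3}. \tag{3.7}$$

*Outside the window.* If $E=O_*(h)$, then $|\dot E|\lesssim h(d^{-1}+|\dot u|)$ and $|\ddot E|\lesssim h(d^{-2}+\dot u^2+|\ddot u|)$. We use $\zeta\lesssim\varepsilon^\beta$ for $|\sigma|\le1$, and $\chi\lesssim\varepsilon$ for $|\sigma|\ge1$. Then (3.4) gives
$$|\dot\theta^+-g'(\theta)|+\chi\le CM^{-2}+o(1),\qquad\chi K\zeta=o(1),$$
$$|\ddot\theta^+|+\chi(d^{-1}+|\dot u|)\le\Delta:=C_K+\mathbf 1_{|\sigma|\le1}\Big(\frac{C\varepsilon^2}{|\sigma|^3}+\frac{C_K\varepsilon^\beta}{|\sigma|}\Big). \tag{3.8}$$
In particular $\varepsilon|\ddot\theta^+|\le CM^{-3}+o(1)$. In the same way,
$$\varepsilon|\dot u^+|,\ \varepsilon^2|\ddot u^+|\le\big(1+CM^{-2}+o(1)\big)K\zeta+C\varepsilon/d .$$
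Also $\zeta\le C_0^\beta(1+C\chi)\zeta^+$ and $\varepsilon/d\lesssim\zeta^+$. Fix $M$ large. Then $\dot\theta^+>1$, and the two quantities (3.7), multiplied by $\varepsilon^+$ and $(\varepsilon^+)^2$ respectively, are at most $(\vartheta K+C)\zeta^+$ in modulus.

*Inside the window.* Constants may now depend on $M$, but not on $K$. Since $\varepsilon\dot u$ and $\varepsilon^2\ddot u$ are $o(1)$, we have $\varepsilon\dot\xi\asymp1$. So the curve meets the window in an interval, on which $\int d\theta/\varepsilon\lesssim1$, and the type changes at most twice.

By (3.5), $\sigma^+=(-j/f+\varepsilon R)/\varepsilon$. Hence
$$|\dot\sigma^+|\asymp\varepsilon^{-2},\quad|\ddot\sigma^+|\lesssim\varepsilon^{-3},\quad|\dot u^+|\lesssim\varepsilon^{-1},\quad|\ddot u^+|\lesssim\varepsilon^{-2}.$$
Put $b=\varepsilon/\cos\theta^+\lesssim1$. By (2.2),
$$|\dot\theta^+|\asymp b^{-2},\qquad|\ddot\theta^+/\dot\theta^+|\lesssim1/(\varepsilon b). \tag{3.9}$$
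The two normalised quantities (3.7) are therefore $\lesssim b^2\lesssim\zeta^+$.

Taking $K$ large completes the proof. ∎

### 3.2. The Limit Law

For small $\tau_1$, the arc $\{x\in D:\tau=\tau_1\}$ is admissible, and its $\theta$-interval has length close to $\pi$. Call the law of $x_1$ *regular* if it is carried by such an arc and has a $C^1$ density in $\theta$ whose extension by zero has total variation at most $1$. The uniform law is regular, with variation close to $2/\pi$. In Lemmas 3.3–3.5, $x_1$ has a regular law.

By Lemma 3.2, the law of $x_n$ is a finite sum of measures $\rho_i(\theta)d\theta$ carried by admissible curves $u=U_i(\theta)$. Extend each $\rho_i$ by zero, take it right-continuous, and put
$$L_{n,\theta}(h)=\sum_i\rho_i(\theta)\,h(U_i(\theta)).$$
This is a positive linear functional of $h$, and $\mathbb E\,\Psi(\theta_n,u_n)=\int L_{n,\theta}(\Psi(\theta,\cdot))\,d\theta$ for every nonnegative or integrable $\Psi$.

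Let $\mathcal K$ be the set of positive $C^2$ functions $h(u)$ with $|(\log h)'|\le2$ and $|(\log h)''|\le2$. For $h\in\mathcal K$ write $P_i=\rho_i\,h(U_i)$ and $m_n=\mathbb Eh(u_n)=\sum_i\int P_i$.

**Lemma 3.3.** *Uniformly in $n$ and $h\in\mathcal K$,*
$$\sum_i\operatorname{Var}P_i\lesssim m_n,\qquad L_{n,\theta}(h)\lesssim m_n,\qquad m_{n+1}/m_n=1+O(n^{-1/2}).$$

*Proof.* One step replaces the value $P_i(\theta)$ by the value $P_i(\theta)J(\theta)$ at $\theta^+$, where $J=h(u^+)/(h(u)|\dot\theta^+|)$. By (3.8) and (3.9),
$$\begin{aligned}&J\le(1+C\chi)/\dot\theta^+,&&|\dot J|\lesssim\Delta&&\text{outside the window},\\&J\lesssim b^2,&&|\dot J|\lesssim b/\varepsilon&&\text{inside the window}.\end{aligned} \tag{3.10}$$

The integral of $\Delta$ over the part of a curve outside the window is bounded. Indeed, for $|\sigma|\le1$ we have $\varepsilon^\beta/|\sigma|\lesssim|\sigma|^{\beta-1}$. The term $\varepsilon^2/|\sigma|^3$ is handled by integrating, on each side of the window, the identity
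$$\frac d{d\theta}\frac{\varepsilon^2}{\sigma^2}=-\frac{2\varepsilon^2\dot\sigma}{\sigma^3}+O\Big(\frac{\varepsilon^\beta}{|\sigma|}\Big),$$
in which $\varepsilon^2/\sigma^2$ is bounded.

Let $w=(\eta+\cos\theta)^\beta$ and $V_n=\sum_i\int w\,|dP_i|$, including the jumps at endpoints. Then
$$V_{n+1}\le\sum_i\Big(\int w^+J\,|dP_i|+\int w^+|\dot J|P_i\,d\theta+\sum w^+JP_i\Big),$$
where the last sum runs over both sides of each change of type.

Take $\delta_0$ small in terms of $\eta$. On $|\sigma|>\eta$ we have $w^+J\le\vartheta w$ and $|\dot J|\le C_\eta$. On $|\sigma|\le\eta$ we have $w^+\lesssim\eta^\beta$ outside the window, while inside it
$$w^+b\le\eta^\beta b+\varepsilon^\beta b^{1-\beta}\lesssim\eta^\beta .$$
Thus $\sup w^+J+\int w^+|\dot J|\,d\theta\le C\eta^\beta$ on $|\sigma|\le\eta$. Also $\sup_{|\sigma|\le1}P_i\le C(\int w|dP_i|+\int P_i)$. Both constants are independent of $\eta$. For small $\eta$ we obtain
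$$V_{n+1}\le\vartheta_1V_n+Cm_n,\qquad\vartheta_1<1 .$$

Now $\eta$ is fixed, so $\sum_iP_i\le\sum_i\operatorname{Var}P_i\lesssim V_n$. Let $\bar\varepsilon_n\lesssim\min(\sqrt{\delta_0},n^{-1/2})$ be a deterministic bound for $\varepsilon_n$. By (3.6),
$$|m_{n+1}-m_n|\lesssim V_n\int\Big(\bar\varepsilon_n+\frac{\bar\varepsilon_n^2}{\bar\varepsilon_n^2+\sigma^2}\Big)d\theta\lesssim\bar\varepsilon_nV_n .$$
We have $V_1\le2m_1$. If $C_1$ is large and then $\delta_0$ is small, the last two displays show that $V_n\le C_1m_n$ implies $V_{n+1}\le C_1m_{n+1}$. All three assertions follow. ∎

**Lemma 3.4.** *As $n\to\infty$, $L_{n,\theta}(h)/m_n\to1/\pi$, uniformly for $h\in\mathcal K$ and for $\theta$ in compact subsets of $(-\pi/2,\pi/2)$.*

*Proof.* Take any $n_k\to\infty$ and $h_k\in\mathcal K$. At time $n_k-j$, with weight $h_k$, consider the density $\sum_iP_i/m$ and the measure $\sum_i|dP_i|/m$. By Lemma 3.3, along a subsequence they converge for every $j\ge0$. The densities converge in $L^1$ to some $\rho^{(j)}$, and the measures converge weakly on $[-\pi/2,\pi/2]$ to some $\Xi^{(j)}$. The variations of $\rho^{(j)}$ and the masses of $\Xi^{(j)}$ are bounded in $j$.

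The errors in (3.4) tend to zero uniformly outside any neighbourhood of $\sigma=0$, and the densities are bounded. Hence $g$ pushes $\rho^{(j+1)}d\theta$ to $\rho^{(j)}d\theta$. In particular, for integers $l\ne0$,
$$\int\rho^{(0)}e^{2il\theta}d\theta=\int\rho^{(j)}e^{2ilg^j(\theta)}d\theta .$$
The $\rho^{(j)}$ lie in a compact subset of $L^2$, so the right side tends to $0$ by Lemma 2.2. Thus $\rho^{(0)}=1/\pi$.

We next show that $\Xi^{(0)}$ has no interior atom. Consider the variation arriving in a small interval $I$ around an interior point $\theta_*$.

- Changes of type contribute nothing, since $\cos\theta^+\lesssim\varepsilon$ there.
- Points of the window mapped into $I$ have $b\lesssim\varepsilon$. By (3.10) they contribute $o(1)$, since the window has length $O(\bar\varepsilon_n)$.
- All other points mapped into $I$ have $d\gtrsim1$. There $\theta^+=g(\theta)+o(1)$, $J\le\Lambda^{-1}+o(1)$ and $|\dot J|\lesssim1$.

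Passing to the limit and then shrinking $I$ gives
$$\Xi^{(j)}(\{\theta_*\})\le\Lambda^{-1}\,\Xi^{(j+1)}(g^{-1}\{\theta_*\}).$$
Preimages of interior points are interior. So the total mass of the interior atoms of $\Xi^{(0)}$ is $O(\Lambda^{-j})$ for every $j$, and it vanishes.

On an interval, a function differs from its mean by at most its variation. Since $\Xi^{(0)}$ has no interior atoms, the $L^1$ convergence to $1/\pi$ is therefore locally uniform. The sequences $n_k,h_k$ were arbitrary, so the lemma follows. ∎

**Lemma 3.5.** *Let $a\in\{0,\frac12\}$ and $\mathcal A\psi(u)=r\int[\psi(u+\log f(\xi))-\psi(u)]\,d\xi$. Uniformly over smooth $\psi$ with $|\psi'|,|\psi''|,|\psi'''|\le e^{au}$,*
$$\mathbb E[\psi(u_{n+1})-\psi(u_n)]=\mathbb E[\varepsilon_n\mathcal A\psi(u_n)]+o(\mathbb E\varepsilon_n^{2a+1}). \tag{3.11}$$
*Moreover,*
$$\mathbb E\varepsilon_n\lesssim1/n,\qquad\mathbb E\varepsilon_n^{-1}\lesssim n. \tag{3.12}$$

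*Proof.* The function $d^{-1/2}$ is integrable in $\theta$. By (3.6) and Lemma 3.3, replacing $u_{n+1}$ by $u_n+\log f(\xi_n)$ costs $O(\mathbb E\varepsilon_n^{2a+3/2})$. This is negligible by (3.1).

For fixed $\theta$, regard $h_\theta=\tau^a/(1+\xi^2)$ as a function of $u$. Then $|(\log h_\theta)'|\le3/2$, $|(\log h_\theta)''|\le1/4$, and $\int h_\theta\,d\theta\lesssim\varepsilon^{2a+1}$.

Let $l$ be a smooth function that equals $\log f$ for $|\xi|\ge2$ and is uniformly within $\eta'$ of it. By Lemma 3.3, replacing $\log f$ by $l$ costs $O(\eta'\,\mathbb E\varepsilon_n^{2a+1})$.

The function $\Psi_\theta(u)=\psi(u+l(\xi))-\psi(u)$ and its first two $u$-derivatives are bounded by $C_lh_\theta$. So $h_\theta+\Psi_\theta/C\in\mathcal K$ for a large $C$ depending only on $l$. Lemma 3.4 and linearity give
$$L_{n,\theta}(\Psi_\theta)=\pi^{-1}\mathbb E\Psi_\theta(u_n)+o(\mathbb Eh_\theta(u_n))$$
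uniformly for $|\sigma|\le1$. The range $|\sigma|>1$ contributes $O(\mathbb E\varepsilon_n^{2a+2})$.

Now integrate in $\theta$. For fixed $u$,
$$\frac{d\theta}\pi=\frac{\sqrt{\det q}\;d\sigma}{\pi q(v+\sigma e_1)}=r\varepsilon\,\frac{q_0(0)}{q_0(\sigma)}\,d\xi .$$
The last ratio is bounded, and it tends to $1$ as $\varepsilon\to0$ for fixed $\xi$. Dominated convergence, followed by $\eta'\to0$, proves (3.11).

For $\psi=e^{u/2}$, (3.11) reads
$$\mathbb E\varepsilon_{n+1}-\mathbb E\varepsilon_n=-(\Phi(1)+o(1))\,\mathbb E\varepsilon_n^2 .$$
Since $\mathbb E\varepsilon_n^2\ge(\mathbb E\varepsilon_n)^2$, we get $\mathbb E\varepsilon_n\lesssim1/n$. Finally, (3.6) and Lemma 3.3 give
$$\mathbb E|\varepsilon_{n+1}^{-1}-\varepsilon_n^{-1}|\lesssim\mathbb E\big[\varepsilon_n^{-1}(1+\xi_n^2)^{-1}\big]+1\lesssim1 .\qquad∎$$

**Theorem 3.1.** *Assume (A1)–(A3). There is a neighbourhood $U$ of $p$ with the following property. If $x_1$ has an absolutely continuous law on $D\cap U$, then the iterates of Algorithm 3.1 satisfy:*

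*(i) $\displaystyle\frac{n^2(x_n-p)}{\|x_0-p\|}\to W^2Z$ in distribution.*

*(ii) Almost surely $\delta(x_n)=n^{-2+o(1)}$, and the set of limit points of $\log\|x_n-p\|/\log n$ is exactly $[-2,-1]$.*

*If $\nu$ is affine and $c$ is quadratic, one may take $U=\mathbb R^2$. This applies to (2.1) when $F$ and $G$ are affine.*

*Proof.* There are three steps. In the first two, the law of $x_1$ is regular.

*Step 1. Convergence in distribution.* Fix $\varphi\in C_c^\infty(0,\infty)$ and $a\in(0,1)$. For $n\le N$ put $\varphi_n=\Pi_{1-n/N}\varphi$ and $\hat X_n=1/(N\varepsilon_n)$. By (2.4), we may apply (3.11) to $\psi(u)=\varphi_{n+1}(e^{-u/2}/N)$. Together with (3.12), this gives
$$\mathbb E\varphi_{n+1}(\hat X_{n+1})-\mathbb E\varphi_{n+1}(\hat X_n)=N^{-1}\mathbb E\,\mathcal G\varphi_{n+1}(\hat X_n)+o(1/n).$$
Also by (2.4), $\varphi_{n+1}-\varphi_n=-N^{-1}\mathcal G\varphi_{n+1}+O(N^{-2})$. Summing over $\lceil aN\rceil\le n<N$, we obtain
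$$\mathbb E\varphi(\hat X_N)=\mathbb E\,\Pi_1\varphi(\hat X_{\lceil aN\rceil})+O(a)+o(1).$$
By (3.12), $\mathbb P(\hat X_{\lceil aN\rceil}>\sqrt a)\lesssim\sqrt a$ for large $N$. Let $N\to\infty$ and then $a\to0$. Lemma 2.3 gives $\mathbb E\varphi(\hat X_N)\to\mathbb E\varphi(1/W)$. Hence $N^2\tau_N\to W^2$ in law.

Now apply Lemma 3.4 to $h=1$ and to $h=1+\varphi(e^{-u/2}/N)/C$, with $C$ large. It shows that $\theta_N$ is asymptotically uniform and independent of $N^2\tau_N$. Thus $(N^2\tau_N,\ v+\sigma_Ne_1)\to(W^2,Z)$ in law, and (3.2) gives (i).

*Step 2. Almost sure behaviour.* For $a>0$, (3.12) gives
$$\mathbb P\big(\varepsilon_n\notin[n^{-1-a},n^{-1+a}]\big)\lesssim n^{-a}.$$
Apply the Borel–Cantelli lemma along $n=2^k$, and use the monotonicity of $\delta(x_n)\asymp\tau_n$. We get $\delta(x_n)=n^{-2+o(1)}$ almost surely. Since $\delta/2\le\|x\|\le\sqrt\delta$ on $D$, all the limit points lie in $[-2,-1]$.

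By (i), the exponent tends to $-2$ in probability. It does so almost surely along a subsequence, so $-2$ is a limit point.

For the other endpoint, fix $0<a<1/4$ and let $E_n$ be the event $|\xi_n|\notin[n^{-a},n^a]$. By (3.6), Lemma 3.3, (3.1) and (3.12),
$$\mathbb E\big[|u_{n+1}-u_n|\mathbf 1_{E_n}\big]\lesssim n^{-a/2}\,\mathbb E\frac{|\xi_n|^{1/2}+|\xi_n|^{-1/2}}{1+\xi_n^2}+\mathbb E\varepsilon_n^{3/2}\lesssim n^{-1-a/2}+n^{-5/4}.$$
Here we used that, for fixed $\sigma\ne0$, the functions $|\xi|^{\pm1/2}/(1+\xi^2)$ of $u$ belong to $\mathcal K$, and that their $\theta$-integrals are $O(\varepsilon)$.

The bound is summable, whereas $u_n\to-\infty$. So almost surely $n^{-a}\le|\xi_n|\le n^a$ for infinitely many $n$. At such times $\sigma_n\to0$, and (3.3) and (3.5) give
$$\|x_{n+1}\|\gtrsim|S_{n+1}|\gtrsim\varepsilon_nn^{-a}=n^{-1-a+o(1)} .$$
Letting $a\to0$ along a sequence shows that $-1$ is a limit point.

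Finally, $\|x^+\|\gtrsim\|x\|$. This follows from $\tau^+\asymp\tau$ when $\sigma$ is bounded, and from $|S^+|\asymp|S|$ when $|\sigma|$ is large. So the downward steps of the exponent tend to zero. It descends from near $-1$ to near $-2$ infinitely often, and hence accumulates at every intermediate value.

*Step 3. General initial laws.* Mixing any $C^1$ probability density on an arc with a sufficiently large proportion of the uniform density gives a regular law. By linearity, (i) and (ii) hold for all $C^1$ densities on the arc. By $L^1$ approximation they hold for all densities on it. Integrating over $\tau_1$ proves the local statement.

If $\nu$ is affine and $c$ is quadratic, then (I) and (II) are rational maps. Neither Jacobian vanishes identically:

- For (I), at $\sigma=1$, the Jacobian of $(\theta,u)\mapsto(\theta^+,u^+)$ is $g'+o(1)$ by (3.4).
- For (II), at $\xi=0$, the Jacobian of $(\xi,\varepsilon)\mapsto(S^+,\tau^+)$ is $-2\lambda_2\varepsilon^2+O(\varepsilon^3)$ by (3.5).

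So each step preserves absolute continuity on $D$. By (3.1), $x_k\in U$ for some deterministic $k$. Shifting the index does not affect (i) or (ii). ∎

## 4. Examples

We return to the test problems of [13], with their parameters $\gamma_0=0.4$ and $\mu=0.5$, and with $\alpha_n=0$. In both problems $\gamma_n=1/4$ for $n\ge1$. The conclusions below are exact and do not rest on experiments.

**Example 4.1.** In $\mathbb R^{10}$, let $Fx=2x+(1,\dots,1)$ and $Gx=5x$. The pair (2.1) is isotropic with $\kappa=7/9$. The standard initialisation places $x_1$ on the segment $[p,x_0]$, and then $x_{n+1}-p=\frac29(x_n-p)$ for $n\ge1$.

This linear convergence is unstable. For any $x_1$ in the ball with diameter $[p,x_0]$, the iterates stay in a plane through $p$, $x_0$ and $x_1$. Theorem 3.1 applies in each such plane. Hence conclusion (ii) holds for almost every $x_1$ in the ball.

**Example 4.2.** Consider
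$$\min_{x\in\mathbb R^2}\ \|x\|_2^2+\langle(3,5),x\rangle+\|x\|_1,$$
with $Fx=2x+(3,5)$, $G=\partial\|\cdot\|_1$ and $p=(-1,-2)$. For $x<(1,2)$ coordinatewise,
$$\nu(x)=\tfrac14(x-p),\qquad c(x)=\tfrac18\|x-p\|^2 .$$
Thus $\kappa=1/2$ and $r=1/\pi$. The Boole map is $B(\sigma)=\frac12(\sigma-1/\sigma)$, which is Newton's iteration for $\sigma^2+1=0$. Integration by parts in $\Phi'(0)=-\pi^{-1}\int_0^\infty\log f$ gives
$$\mathbb EW=\frac{\pi\sqrt6}{2\sqrt3-\pi+\log(2+\sqrt3)}\approx4.69 .$$

For this problem both behaviours occur with the standard initialisation. We identify $\mathbb R^2$ with $\mathbb C$.

**Corollary 4.1.** *Run the hybrid algorithm of [13] on Example 4.2, with the parameters above.*

*(a) If $x_0\le(4,8)$ coordinatewise, then $x_n-p=2^{1-n}(x_0-p)/5$ for $n\ge1$.*

*(b) If $x_0$ has an absolutely continuous law on a sufficiently small neighbourhood of $(6,-2)$, then Theorem 3.1(ii) holds, and*
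$$n^2\,\frac{x_n-p}{x_0-p}\to W^2(1+i\,\mathsf C)\quad\text{in distribution},$$
*where $\mathsf C$ is a standard Cauchy variable independent of $W$.*

*Proof.* Direct substitution gives $C_0=\{u:\langle u-y_0,x_0-y_0\rangle\le0\}$. Hence $x_1=y_0$, which is the soft threshold of $x_0/5-(1.2,2)$ at level $0.4$.

In case (a), $x_1-p=(x_0-p)/5$ and $x_1\le(0,0)$. Every later step has $\ell_1=0$ and halves the error.

In case (b), write $x_0-p=a+ib$, with $(a,b)$ near $(7,0)$. Then $x_1-p=1+ib/5$. At $(a,b)=(7,0)$, the errors of $x_1,x_2,x_3$ are $1,\frac12,\frac14$, and $\delta(x_3)=55/16<4$.

By continuity, $\|x_1-p\|<2$, $\|x_2-p\|<2$ and $\delta(x_3)<4$ for nearby starting points. For $n\ge3$ we then have $\|x_n-p\|^2\le\delta(x_n)<4$. So all $x_n$ with $n\ge1$ lie in the isotropic region.

Consequently $(x_n-p)/(x_0-p)$ is an orbit of Algorithm 3.1 for the isotropic pair with $\kappa=1/2$, solution $0$ and anchor $1$. Its initial state is
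$$\frac{1+ib/5}{a+ib}=\frac15+\frac{5-a}{5(a+ib)} .$$
This is a local diffeomorphism of $(a,b)$ near $(7,0)$, so the initial state has an absolutely continuous law. The global case of Theorem 3.1 applies. ∎

## 5. Conclusion

For the smooth planar problems considered here, the hybrid projection step replaces linear convergence by a chaotic process. The gap decays like $n^{-2+o(1)}$, which is much faster than the known worst-case bound. The error has an explicit limit law at scale $n^{-2}$, but it returns to size $n^{-1+o(1)}$ infinitely often.

The theorem concerns almost every state for a fixed anchor. The standard initialisation can be exceptional, as Example 4.1 and Corollary 4.1(a) show, or typical, as in Corollary 4.1(b). We have not treated nonzero inertia, so the theorem does not predict the particular values tabulated in [13]. That case remains open, as do anisotropic problems in higher dimensions and problems that violate (A3).
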